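# The Limits of Column-Scored Alignment for Reconstructing Strings from Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

A trace of an $n$-bit string $t$ is obtained by deleting each bit independently with probability $q$. A standard way to infer $t$ from traces is to compute an optimal multiple alignment and read off its consensus. We determine, up to a constant factor, the largest deletion rate at which this method works with polynomially many traces.

We allow every scoring scheme that sums, over the columns, a function of the numbers of 0's and 1's in the column. A column enters the consensus when one bit fills at least a fixed fraction $\tau>1/2$ of it. A scheme succeeds if all its optimal alignments have consensus $t$.

For $q\le c/\sqrt n$, an explicit scheme recovers any string with high probability from $O(n^{3/2}\log n)$ traces. For $q$ between $C/\sqrt n$ and a small constant, every scheme needs $e^{\Omega(qn)}$ traces in the worst case, and $e^{O(qn)}$ suffice. Thus the exponent $1/2$ in the deletion rate reached by Batu, Kannan, Khanna and McGregor is the limit for these schemes.

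For random strings, $O(\log^{5/2}n)$ traces suffice when $q\le c/\sqrt{\log n}$. For $q$ between $C/\sqrt{\log n}$ and a small constant, $n^{\Omega(q)}$ traces are needed by every scheme that allows only mismatch-free columns that enter the consensus.

## 1 Introduction

Let $t$ be an unknown binary string of length $n$. We observe $m$ independent traces of $t$, each missing every bit with probability $q$. Suppose that we may choose any way of scoring the columns of an alignment, and that an oracle then aligns the traces optimally. For which $q$ and $m$ does the alignment reveal $t$?

Batu, Kannan, Khanna and McGregor [2] introduced this trace model as an idealization of multiple sequence alignment, with $t$ as the common ancestor. They observed that it is unclear whether column scores help to find the ancestor, and they analyzed a voting procedure instead. Their algorithms recover a random string when $q=O(1/\log n)$, and an arbitrary string from $O(n\log n)$ traces when $q\le n^{-1/2-\epsilon}$. We return to their question about scores.

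Other methods now tolerate much higher rates. Chen, De, Lee, Servedio and Sinha [4] reached $q=n^{-1/3-\epsilon}$ in polynomial time, by combining voting with a procedure that measures periodic stretches. For constant $q$, quasipolynomially many traces suffice [3] and $n^{\Omega(\log\log n)}$ are necessary [15]. Polynomially many suffice when $q\le n^{-\epsilon}$ [16]. Random strings can be recovered from $\exp(O(\log^{1/3}n))$ traces at any constant rate [9]. Alignment algorithms with guarantees are also known for evolutionary trees [1, 11]. None of these results determines what optimizing a column score can achieve.

Exponential lower bounds are known for some other classes of methods. At constant $q$, mean-based algorithms need $\exp(\Theta(n^{1/3}))$ traces [6, 14], and there is a similar barrier near $\exp(n^{1/5})$ for algorithms based on substring statistics [5].

The work closest to our lower bound is that of Mazooji and Shomorony [12]. They show that if $t$ has a run of linear length, exponentially many traces are needed before $t$ is their only common supersequence of length $n$. This does not limit scoring schemes, whose purpose is to choose among supersequences. Indeed, our scheme succeeds at rates where the supersequence is far from unique. We know of no earlier lower bound for all column scores, apart from those that hold for all algorithms.

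### 1.1 Our Techniques and Results

We consider scores that depend only on how many 0's and 1's each column contains. The consensus uses a fixed threshold $\tau>1/2$, such as $0.51$, and a tie between different consensus strings counts as a failure. The rate $q$ is at most a small constant.

Our main result is a threshold at $q=\Theta(n^{-1/2})$ for arbitrary strings. Below it, one scheme recovers every string from $O(n^{3/2}\log n)$ traces (Theorem 4.1). Above it, the best scheme needs $e^{\Theta(qn)}$ traces (Theorems 4.1 and 5.1). So multiplying $q$ by a constant raises the cost from polynomial to $e^{\Theta(\sqrt n)}$. At $q=n^{-0.4}$, where the algorithm of [4] runs in polynomial time, every scheme needs $\exp(\Omega(n^{0.6}))$ traces. The lower bound also holds for the plain majority consensus if mismatches are forbidden (Appendix A).

For random strings, the same kind of scheme works up to $q=c/\sqrt{\log n}$ with $O(\log^{5/2}n)$ traces (Theorem 3.1). Beyond $C/\sqrt{\log n}$ we prove a lower bound of $n^{\Omega(q)}$ (Theorem 5.2). This bound covers only *pure* schemes, which forbid mismatches and columns that do not enter the consensus.

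The lower bounds use the string $0^a10^b$. About $qm$ traces lose the 1, and each of them has room to move about $qn$ zeros across the column of the 1. Moving that column by one step displaces about $m$ zeros. When $q^2n$ is large, we use this room to rearrange *any* alignment with the correct consensus into one with a wrong consensus and the same column counts.

The scheme behind the upper bounds asks every column to have the expected fraction of gaps. We show that a wrong consensus would force most rows to drift along a periodic stretch of $t$. Deletions that occur close together are too rare to compensate for this drift.

Our upper bounds concern the number of traces; we do not claim that the optimal alignment can be computed efficiently. Our lower bounds do not cover scores that distinguish between rows, or that couple neighboring columns as affine gap penalties do.

## 2 Preliminaries

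Fix $\tau\in(1/2,1)$ and assume throughout that $q\le\min\{1/4,(1-\tau)/2\}$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants depending only on $\tau$. We assume that $n$ is large. Logarithms are binary, and "with high probability" means with probability $1-o(1)$.

An *alignment* of $m$ strings is an array over $\{0,1,-\}$ with no all-gap column, whose $j$th row spells the $j$th string when the gaps are removed [8].

**DEFINITION 2.1.** *The* type *of a column is the pair (number of 0's, number of 1's). The* profile *of an alignment is the multiset of its column types. The* consensus *is obtained by reading, from left to right, the columns in which some bit occurs at least $\tau m$ times, and writing down that bit.*

**DEFINITION 2.2.** *A* scheme *assigns to each type a score in $\mathbb R\cup\{-\infty\}$. It may depend on $n$, $m$ and $q$. The score of an alignment is the sum of its column scores. The scheme* recovers *$t$ if the maximum score is finite and every alignment attaining it has consensus $t$.*

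Ties must be excluded in some way. Otherwise the zero scheme would succeed, with an arbitrary reconstruction algorithm breaking the ties.

A column is *mixed* if it contains both bits. An alignment is *pure* if each column is unmixed and enters the consensus. A scheme is *pure* if it gives $-\infty$ to every column that is mixed or does not enter the consensus.

Schemes that reward agreement fail very early. Take $t=0^n$ and a score that is strictly convex in the number of zeros, counting an empty column as $0$. Sum-of-pairs is an example. In an optimal alignment, the sets of rows occupying the columns are nested, since otherwise we could replace two of them by their union and intersection. So the consensus is $t$ only if $\tau m$ traces are intact. By Markov's inequality, this has probability below $1/3$ once $q\ge2/n$.

### 2.1 The Balanced Scheme

The scheme has an integer parameter $k$, which will tend to infinity with $n$. Put
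$$W=k^2,\qquad \rho=\frac1{1000k},\qquad \eta=\frac1{1000W}.$$
A column is *balanced* if it is unmixed and its fraction of gaps is within $\eta$ of $q$. The *balanced scheme* gives score $0$ to balanced columns and $-\infty$ to all others. It is pure. An alignment is balanced if all its columns are.

**LEMMA 2.1.** *If $q\le\rho/2$ and $m\ge Ck^3\log n$, the following hold with high probability.*

*(P1) The fraction of traces that lose any given position is within $\eta$ of $q$.*

*(P2) The fraction of traces that lose any two given distinct positions is at most $\rho^2/2$.*

*Proof.* By Bernstein's inequality, a position violates (P1) with probability at most $2\exp(-m\eta^2/(2\rho))=2\exp(-m/(2000k^3))$. Since $q^2\le\rho^2/4$, a Chernoff bound shows that a pair violates (P2) with probability at most $\exp(-m\rho^2/12)$. Take a union bound. ∎

Under (P1), the true alignment, which puts every bit in the column of its origin, is balanced. The optimal alignments are then exactly the balanced ones.

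Consider a balanced alignment with consensus $y$. Pad $t$ and $y$ with the same infinite prefix and the same infinite suffix, made of pairwise distinct new symbols that are never deleted. Pad the alignment correspondingly.

Each row is now an increasing matching between positions of $t$ and positions of $y$. It contains the *pair* $(r,r')$ if its symbol originating at $r$ sits in column $r'$, and then $t_r=y_{r'}$. The *shift* of this pair is $r'-r$, and its *span* is the closed interval between $r$ and $r'$. Unmatched positions of $t$ are the row's deletions, and unmatched positions of $y$ are its gaps. From one pair to a later pair, the shift changes by the number of gaps minus the number of deletions between them.

The next lemma is the core of both upper bounds. Locating the end of a periodic stretch by averaging over traces is an idea of [4]. Here the averaging must work for an adversarially chosen alignment.

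**LEMMA 2.2.** *Assume $q\le\rho/2$, (P1) and (P2). Suppose a balanced alignment has consensus $y\ne t$, and let $i$ be the first position with $y_i\ne t_i$. Then the following cannot both hold.*

*(H1) In all but $\eta m$ rows, every pair whose span meets $I=[i-2W,i+2W]$ has shift in $[-k,k]$.*

*(H2) The string $t[i-W..i-1]$ has no period of length at most $k$.*

*Proof.* Suppose both hold. Discard the exceptional rows of (H1), which changes any fraction of rows by at most $\eta$. Among the remaining rows:

- each position is a deletion in at most a $\rho$ fraction, and a gap in at most a $\rho$ fraction;
- at each position before $i$, these two fractions differ by at most $4\eta$;
- any two distinct positions are both deletions in at most a $\rho^2$ fraction.

Write $\mathbf E$ for the average over the remaining rows. For a row, let
$$\Delta(s)=\#\{(r,r'):r\le s<r'\}-\#\{(r,r'):r'\le s<r\}.$$
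At most one of these two sets is nonempty, and $|\Delta(s)|\le k$ for $s\in I$. Also,
$$\Delta(s)-\Delta(s-1)=\mathbf 1[s\text{ is a gap}]-\mathbf 1[s\text{ is a deletion}].$$

For $s\in[i-W,i]$, call a row *clean at $s$* if it has no gap or deletion within distance $5k$ of $s$. At most a $2\rho(10k+1)\le0.022$ fraction of rows are not clean at $s$. A clean row has a single shift $\delta=\Delta(s)=\Delta(s-1)$ near $s$, and
$$t_r=y_{r+\delta}\qquad\text{for }|r-s|\le4k.\tag{2.1}$$

A row clean at $i$ has $\delta\ne0$, since $t_i\ne y_i$. The strings agree before $i$, so (2.1) shows that $|\delta|$ is a period of $t[i-4k..i-1]$. Let $p\le k$ be the least period of this substring. Then every row clean at $i$ has $|\Delta(i-1)|\ge p$.

Let $z$ be the two-sided $p$-periodic extension of this substring. Let $h$ be least such that $t$ agrees with $z$ on $[h,i-1]$. By (H2), $i-W<h\le i-4k$. We have $t_{h-1}=y_{h-1}\ne z_{h-1}$.

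We claim that a row clean at $h$ has $\delta=0$. Otherwise $|\delta|$ is a period of $z[h..h+4k-1]$, and hence of $z$, because $4k-|\delta|\ge p$. If $\delta>0$, this gives $t_{h-1}=y_{h-1+\delta}=z_{h-1}$. If $\delta<0$, it gives $y_{h-1}=t_{h-1-\delta}=z_{h-1}$. Both are impossible.

Let $X=\Delta(i-1)-\Delta(h-1)$, the number of gaps minus the number of deletions in $[h,i-1]$. Summing over positions bounds its average, and rows clean at both $h$ and $i$ have $|X|\ge p$. Thus
$$|\mathbf EX|\le4\eta W=0.004,\qquad \mathbf E|X|\ge0.95p.\tag{2.2}$$

*Case $p\ge2$.* Call a deletion at $s$ *isolated* if $s\in[h+2k,i-1-2k]$ and its row has no other deletion within distance $2p$. The row then contains the word $z[s-p..s-1]\,z[s+1..s+p]$, placed in columns of $[h,i-1]$.

This word does not have period $p$. If it did, then $z_{s+r}=z_{s+r+1}$ for $0\le r<p$, and $z$ would be constant. Since $y$ agrees with $z$ on $[h,i-1]$, the word must be interrupted by a gap. Different isolated deletions give disjoint words and therefore different gaps.

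It follows that $\max(-X,0)$ is at most the number of non-isolated deletions in $[h,i-1]$. The average of that number is at most $4k\rho+4pW\rho^2\le0.01p$. Hence
$$\mathbf E|X|=\mathbf EX+2\,\mathbf E\max(-X,0)\le0.004+0.02p,$$
contradicting (2.2).

*Case $p=1$.* Both strings equal one symbol $\zeta$ on $[h,i-1]$, and differ from $\zeta$ at $h-1$. Suppose $h-1$ is neither a gap nor a deletion in a row. Then position $h-1$ of each string is matched to a position at most $h-1$, so $\Delta(h-1)=0$. Therefore $|\mathbf E\Delta(h-1)|\le2\rho k$, and (2.2) gives
$$|\mathbf E\Delta(i)|\le2\rho k+0.004+\rho<0.01.$$

One of $t_i,y_i$ differs from $\zeta$. If $t_i\ne\zeta$, every row that retains $t_i$ places it after column $i$. Then $\mathbf E\Delta(i)\ge1-\rho-\rho k>0.99$. If $y_i\ne\zeta$, the symmetric argument gives $\mathbf E\Delta(i)<-0.99$. Either is a contradiction. ∎

## 3 Recovering Random Strings

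In this section $t$ is uniformly random, and $k$ is the least multiple of 10 with $W\ge10\log n$. We assume $q\le\rho/2$ and $Ck^3\log n\le m\le n$. The main task is to show that no balanced alignment lets a row wander far from its true position. Property (R1) below is a standard kind of self-dissimilarity; compare [10].

**LEMMA 3.1.** *The following hold with high probability.*

*(R1) There are no increasing sequences $(r_l)$ and $(r'_l)$ of $0.98W$ positions, each lying in an interval of length $1.01W$, such that $r_l\ne r'_l$ and $t_{r_l}=t_{r'_l}$ for all $l$.*

*(R2) In every interval of $20W$ positions, every trace has at most $W/1000$ deletions.*

*(R3) In every interval of $20W$ positions, all but $\eta m$ traces have at most $k/2$ deletions.*

*Proof.* Padding symbols cannot take part in a violation of (R1). An increasing partial map with no fixed point has no cycle, so the edges $\{r_l,r'_l\}$ form a forest. The equalities therefore hold with probability $2^{-0.98W}$. There are at most $n^2\binom{1.01W}{0.03W}^2\le n^22^{0.4W}$ choices of the two sequences, which proves (R1).

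A given trace and interval violate (R2) with probability at most $(20000eq)^{W/1000}=n^{-\omega(1)}$.

For (R3), the expected number of deletions of a trace in the interval is at most $k/100$. It exceeds $k/2$ with probability at most $(e/50)^{k/2}\le2^{-k}$. More than $\eta m$ traces do so with probability at most $(e2^{-k}/\eta)^{\eta m}=n^{-\omega(1)}$. Union bounds finish the proof. ∎

By (R2), two symbols at distance at most $10W$ in a trace have at most $W/1000$ deletions between them. Splitting into pieces, at distance at most $10\ell W$ there are at most $\ell W/1000$ deletions.

Fix a balanced alignment and divide its columns into consecutive blocks of length $W$. A row is *tight* in a block if it has at most $W/100$ gaps there. Two rows *meet* in a block if they share a pair whose column lies in the block.

The symbols that a row places in one block originate in an interval of length $1.01W$. Two rows tight in a block both occupy at least $0.98W$ of its columns. So by (R1), any two rows tight in a block meet in it.

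Every column has gap fraction at most $\rho$. Hence for any eight consecutive blocks, some row has at most $8\rho W\le k/100\le W/1000$ gaps in them. We call such a row a *guide* for these blocks.

**LEMMA 3.2.** *Under (R1) and (R2), every row is tight in every block.*

*Proof.* All rows are tight far out in the padding. If the lemma fails, we can therefore number the blocks so that some row $j$ is tight in blocks $0$ and $\ell+1$, but in none of the blocks $1,\dots,\ell$, where $\ell\ge1$.

For $0\le l\le\ell$, choose a guide $j_l$ for blocks $l$ and $l+1$. Row $j$ meets $j_0$ in block $0$. Row $j_{l-1}$ meets $j_l$ in block $l$. Row $j_\ell$ meets $j$ in block $\ell+1$. Following the guides, the shift of row $j$ rises by at most $(\ell+1)W/1000$ between its two meetings.

In that stretch, row $j$ has more than $\ell W/100$ gaps and at most $\ell W/1000$ deletions. Its shift thus rises by more than $9\ell W/1000$, a contradiction. ∎

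**THEOREM 3.1.** *If $q\le c/\sqrt{\log n}$ and $C\log^{5/2}n\le m\le n$, the balanced scheme recovers a uniformly random string with high probability.*

*Proof.* Assume (P1), (P2) and (R1)–(R3). Suppose a balanced alignment has a consensus $y$ that first differs from $t$ at $i$. Property (R1) implies (H2), so by Lemma 2.2 it suffices to prove (H1).

Choose the blocks so that $B^-=[i-4W,i-3W)$ and $B^+=[i+3W,i+4W)$ are among them. On $B^-$ we have $y=t$. By Lemma 3.2 and (R1), every row has a pair of shift $0$ in $B^-$.

In particular, a guide for the eight blocks from $B^-$ to $B^+$ has shift at most $k/100$ throughout $B^+$. Every row meets this guide in $B^+$. So every row has a pair of shift $0$ in $B^-$ and a pair of shift at most $k/100$ in $B^+$.

All pairs of the row whose spans meet $I$ lie between these two. By (R2), the two pairs originate in $J=[i-4W,i+16W)$. If the row has at most $k/2$ deletions in $J$, all shifts between the two pairs lie in $[-k/2,\ k/100+k/2]$. Now (R3) gives (H1). ∎

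## 4 Recovering Arbitrary Strings

For arbitrary strings we take $k=\lceil\sqrt n\,\rceil+1$, so that $W>n$.

**THEOREM 4.1.** *For every $t\in\{0,1\}^n$, the balanced scheme recovers $t$ with high probability in each of the following cases:*

*(a) $q\le c/\sqrt n$ and $m\ge Cn^{3/2}\log n$;*

*(b) $q\ge1/\sqrt n$ and $m\ge e^{3qn}$.*

*Proof.* Property (P1) holds with high probability, by Lemma 2.1 in case (a) and by Hoeffding's inequality in case (b). Let $y$ be the consensus of a balanced alignment. The average trace length is both $n(1-q\pm\eta)$ and $|y|(1-q\pm\eta)$. Since $\eta n<1/1000$, it follows that $|y|=n$. Each row therefore has as many gaps as deletions.

In case (a), a trace has more than $k$ deletions with probability at most $(enq/k)^k\le2^{-k}$. By Markov's inequality, with high probability at most $\eta m$ traces do. In every other row, all shifts lie in $[-k,k]$. If $y\ne t$, this gives (H1). Condition (H2) holds because $t_{i-W}$ is a padding symbol and occurs only once. Lemmas 2.1 and 2.2 now show that $y=t$.

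In case (b), a trace is intact with probability $(1-q)^n\ge e^{-2qn}$. With high probability some trace equals $t$. Then $y$ contains $t$ as a subsequence and has length $n$, so $y=t$. ∎

## 5 Lower Bounds

Two alignments with the same profile have the same score under every scheme. We will change the consensus while preserving the profile. We use the following special case of the Gale–Ryser theorem [7, 17].

**LEMMA 5.1.** *Let $(g_j)$ and $(h_i)$ be nonnegative integers with $\sum_jg_j=\sum_ih_i=S>0$. If $g_jh_i\le S$ for all $i,j$, there is a 0–1 matrix with row sums $g_j$ and column sums $h_i$.*

*Proof.* The matrix $(g_jh_i/S)$ has these sums and has entries in $[0,1]$. Integrality of network flows gives an integral one. ∎

Put $\beta=2\tau-1$ and $\epsilon=\beta/3$.

**DEFINITION 5.1.** *A collection of $m$ strings is* $(a,b,g,\theta)$-regular *if each string has one of the following forms, and at least $\theta m$ have the second form:*

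- *$0^u10^v$, with $|a-u-g|\le\epsilon g$ and $|b-v-g|\le\epsilon g$;*
- *$0^w$, with $|a+b-w-2g|\le2\epsilon g$.*

*Strings of the second form are called* merged.

**LEMMA 5.2.** *Suppose $a,b\ge g$ and $\theta g\ge C$. Let $A$ be any alignment of an $(a,b,g,\theta)$-regular collection with consensus $0^a10^b$. Then $\Omega(\theta g)$ other strings, and in particular at least one, occur as the consensus of an alignment with the same profile as $A$.*

*Proof.* Let $\star$ be the unique column with at least $\tau m$ ones, and let $M$ be the set of rows with a 1 in $\star$. Call a column *heavy* if it has at least $\tau m$ zeros. Call all columns other than $\star$ and the heavy ones *light*. Every heavy column has at least $\beta m$ zeros in rows of $M$.

Let $d=\lfloor\epsilon g\rfloor$. The *zone* runs from the $d$th heavy column left of $\star$ to the $d$th heavy column right of $\star$, inclusive. Let $H^-$ and $H^+$ be the sets of heavy columns to its left and right, so $|H^-|=a-d$ and $|H^+|=b-d$. Let $N\supseteq M$ be the set of rows with a 1 in the zone. Row $j\in N$ spells $0^{u_j}10^{v_j}$.

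*Reordering the zone.* Suppose the zone has $\ell$ light columns. For $0\le s\le\ell$ and $0\le p\le2d$, form $A(s,p)$ by listing the columns of the zone in this order:

> the first $p$ heavy columns, the first $s$ light columns, $\star$, the other light columns, the other heavy columns.

Columns keep their entries and their relative order within each group. The array $A(s,p)$ has the profile of $A$ and consensus $0^{a-d+p}10^{b+d-p}$. Rows outside $N$ still spell their strings. We will repair the rows of $N$ by moving zeros within columns, which preserves all types. A light column, inside or outside the zone, is called *left* or *right* according to its side of $\star$ in $A(s,p)$.

Counting only zeros in rows of $N$, define:

- $U$, the number in the zone that precede their row's 1 in $A$;
- $\Lambda(s)$, the number in the first $s$ light columns of the zone;
- $F(p)$, the number in heavy columns of the zone that precede their row's 1 in $A(s,p)$;
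- $G(s,p)\in[0,m]$, the number in $\star$ that precede their row's 1 in $A(s,p)$.

A row whose 1 is in a heavy column contributes to $F(p)$ an amount independent of $s$ and $p$. Any other row of $N$ contributes its zeros in the first $p$ heavy columns of the zone. So $F$ does not depend on $s$, and $\beta m\le F(p+1)-F(p)\le m$.

Put $B_0(s,p)=U-\Lambda(s)-F(p)$ and $B=B_0-G$. Then
$$\sum_{j\in N}u_j=B+F+G+\#\{\text{zeros of $N$ in $H^-$ or in left light columns}\}.\tag{5.1}$$
Thus $B$ is the number of extra zeros that the rows of $N$ need on the left. Subtracting (5.1) from the total number of zeros in these rows gives the mirror-image identity on the right, with $-B$ in place of $B$.

*Choosing $s$ and $p$.* The count $U$ includes everything counted by $F(0)$. It also includes the zeros of $M$ in the first $d$ heavy columns of the zone. Hence $B_0(0,0)\ge\beta dm$.

Similarly, $\Lambda(\ell)+F(2d)$ includes everything counted by $U$, except at most $m$ zeros in $\star$. It also includes the zeros of $M$ in the last $d$ heavy columns of the zone. Hence $B_0(\ell,2d)\le m-\beta dm$.

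Increasing $s$ or $p$ by one lowers $B_0$ by at most $m$. With $x_0=\lfloor\beta d\rfloor-1$, we get $B_0(0,x_0)\ge0\ge B_0(\ell,2d-x_0)$. A monotone path between these two points contains a point $(s,p_0)$ with $0\le B_0(s,p_0)\le m$. Fix this point.

Let $x$ be any integer with $1/\beta\le x\le\beta\epsilon\theta g/5$. Then $x\le x_0$, and the bounds on the increments of $F$ give
$$0\le B(s,p_0-x)\le2xm,\qquad 0\le-B(s,p_0+x)\le2xm.\tag{5.2}$$

For a merged row, let $\delta^-$ be $|H^-|$ minus the number of its zeros in $H^-$ and in left light columns. Define $\delta^+$ symmetrically. Neither depends on $p$. The row has at most $2d+1$ other zeros, so $|\delta^-+\delta^+-2g|\le4\epsilon g$.

Suppose that at least half the merged rows have $\delta^-\le\delta^+$, and call these rows *donors*. Every donor satisfies
$$\delta^-\le(1+2\epsilon)g,\qquad\delta^+\ge(1-2\epsilon)g\ge\epsilon g.$$
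We take $p=p_0-x$. In the opposite case, take $p=p_0+x$ and exchange left and right in what follows.

By (5.2), we can divide $B=B(s,p)$ among the donors in nonnegative integer quotas $\kappa_j\le\lceil4x/\theta\rceil\le\epsilon g$.

*Repairing the rows.* We modify $A(s,p)$ in four steps.

**Step 1.** Donor $j$ writes $\kappa_j$ zeros into its gaps in $H^+$, of which it has at least $\delta^+$. It also erases $\kappa_j$ of its zeros from left light columns, or all of them if it has fewer. Let $K$ be the set of donors that have fewer. These must give up the rest of their quota in $H^-$.

**Step 2.** Erase all zeros of $N$ in light columns. Restore the original number of zeros in each light column by dealing zeros cyclically to the rows of $M$. Do this separately for the left and the right light columns. A light column needs fewer than $\tau m\le|M|$ zeros, and rows of $M$ have no 1 in it, so there are no collisions. For some $\lambda$, each row $j\in M$ receives $\lambda_j\in\{\lambda,\lambda+1\}$ zeros on the left. Set $\lambda_j=0$ for $j\in N\setminus M$.

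**Step 3.** Refill the cells in rows $N\cup K$ and columns $H^-$, none of which holds a 1. Column $i$ must keep its number $h_i\le(1-\tau)m$ of gaps in these rows.

A row $j\in K$ needs $g_j=\delta^-+\kappa_j$ gaps. This is at least its present number of gaps in $H^-$, and at most $(1+3\epsilon)g$. A row $j\in N$ needs
$$g_j=(a-u_j)-d+\phi_j+\lambda_j$$
gaps. Here $\phi_j\in[0,2d+1]$ counts the zeros before its 1 that lie in $\star$ or in heavy columns of the zone. Consequently,
$$0\le g_j\le(1+3\epsilon)g+\lambda\quad(j\in N\cup K),\qquad g_j\ge(1-2\epsilon)g+\lambda\quad(j\in M).$$

Suppose Step 1 erased $B'$ zeros in total. By (5.1), the rows of $N$ need $B-B'$ more zeros in $H^-$ than they had. The rows of $K$ need exactly $B-B'$ fewer. Hence $\sum g_j=\sum h_i$.

Since $(1+3\epsilon)(1-\tau)=\tau(1-\beta)\le\tau(1-2\epsilon)$, we also have
$$g_jh_i\le\big((1+3\epsilon)g+\lambda\big)(1-\tau)m\le\big((1-2\epsilon)g+\lambda\big)\tau m\le\sum_{j'\in M}g_{j'}.$$
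Lemma 5.1 supplies the positions of the gaps.

**Step 4.** Refill the cells in rows $N$ and columns $H^+$ in the same way. In these rows, a column needs its former number of gaps plus the number of zeros written into it in Step 1. This is at most its total number of gaps in $A$, so at most $(1-\tau)m$.

The row requirements obey the same bounds as in Step 3, with the value of $\lambda$ for the right side. The row and column totals agree, because every column outside $H^+$ already has its original number of zeros, and so does every row outside $N$. Lemma 5.1 applies again.

Every row now spells its string, and every column has its original type. The $\Omega(\theta g)$ choices of $x$ give distinct consensus strings, at most one of which is $0^a10^b$. ∎

Lemma 5.2 needs some merged traces. When $m$ is too small to supply them, we use the binomial argument behind the $\Omega(nq)$ bound of [2].

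**LEMMA 5.3.** *Let $b\ge a$, $aq^2\ge8000$ and $m\le40/q$. The distributions of $m$ traces of $0^a10^b$ and of $0^{a+1}10^{b-1}$ are at total variation distance at most $0.1$.*

*Proof.* The likelihood ratio of $\mathrm{Bin}(a,1-q)$ to $\mathrm{Bin}(a+1,1-q)$ at $u$ is $(a+1-u)/((a+1)q)$. So the $\chi^2$ divergence, and hence the relative entropy in nats, is at most $1/((a+1)q)$. By Pinsker's inequality, the $m$ surviving lengths of the first run have distributions at distance at most $\sqrt{m/(2aq)}\le0.05$. The same holds for the second run. The traces are determined by these lengths and by the independent fate of the 1. ∎

### 5.1 Arbitrary Strings

**THEOREM 5.1.** *Let $q\ge C/\sqrt n$ and $m\le e^{cqn}$. For every scheme, some $t\in\{0,1\}^n$ is recovered with probability less than $2/3$.*

*Moreover, let $m\ge40/q$ and $t=0^a10^b$, where $a=\lfloor(n-1)/2\rfloor$ and $b=n-1-a$. With probability at least $0.99$, every alignment with consensus $t$ shares its profile with alignments having $\Omega(nq^2)$ other consensus strings.*

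*Proof.* If $m\le40/q$, Lemma 5.3 shows that one of its two strings is recovered with probability at most $0.55$.

Suppose $m\ge40/q$, and put $g=qa$ and $\theta=q/2$. A trace violates the length conditions of Definition 5.1 with probability $e^{-\Omega(qn)}$. For small $c$, with high probability no trace does. Fewer than $\theta m$ traces are merged with probability at most $e^{-qm/8}\le e^{-5}$. So the traces are regular with probability at least $0.99$. Apply Lemma 5.2, noting that $\theta g=q^2a/2$. ∎

### 5.2 Random Strings

Following McGregor, Price and Vorotnikova [13], we find a hard pattern of logarithmic length inside a random string. We must also show that the alignment cannot move much material into or out of the pattern.

For one trace, define the *lag* $L_s$ as $s$ minus the length of the shortest prefix of $t$ that contains the surviving part of $t[1..s]$ as a subsequence.

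**LEMMA 5.4.** *If $t[1..s]$ is uniformly random, then $\Pr(L_s>r)\le6(4/5)^r$.*

*Proof.* The lag is nonnegative. It increases by one at a deletion and never increases otherwise. If $L_s>0$, it decreases whenever the fresh bit $t_{s+1}$ survives and differs from $t_{s-L_s+1}$. This has conditional probability $(1-q)/2$.

Put $Y_s=(5/4)^{L_s}$ and recall that $q\le1/4$. When $L_s>0$, the conditional expectation of $Y_{s+1}$ is at most $(1+q/4-(1-q)/10)Y_s\le\frac{79}{80}Y_s$. When $L_s=0$, it is at most $17/16$. Hence $\mathbb EY_{s+1}\le\frac{79}{80}\mathbb EY_s+\frac6{80}$, which gives $\mathbb EY_s\le6$. Apply Markov's inequality. ∎

**THEOREM 5.2.** *Let $q\ge C/\sqrt{\log n}$ and $m\le n^{cq}$. Every pure scheme recovers a uniformly random string with probability less than $2/3$.*

*Proof.* Put $a=\lfloor(\log n)/3\rfloor$, $g=qa$ and $r=\lfloor\epsilon g/2\rfloor$. Cut $t$ into disjoint *slots* of length $2a+1$, ignoring the first and last full slots and any remainder. The number of slots equal to $0^a10^a$ is binomial with mean $\mu\to\infty$. It is at least $\mu/2$ with high probability.

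Suppose $m\le40/q$. Pair up strings by exchanging $0^a10^a$ and $0^{a+1}10^{a-1}$ in the first slot that equals either. All but an $o(1)$ fraction of strings are paired. By Lemma 5.3, the success probability is at most $0.55+o(1)$.

Now suppose $m>40/q$. Call a slot $[\alpha,\omega]$ equal to $0^a10^a$ *good* if at least $qm/2$ traces lose its central 1, and every trace satisfies the following.

1. The number of deletions in each of the slot's two stretches of zeros is within $\epsilon g/2$ of $g$.
2. A 1 survives among the $r$ positions before the slot, and another among the $r$ positions after it.
3. $L_{\alpha-1}\le r$, and the mirror-image lag to the right of the slot is at most $r$.

Condition on the content of the slot; the other bits remain uniform. By Chernoff bounds and Lemma 5.4, a trace violates one of these conditions with probability $e^{-\Omega(g)}$. Since $m\le e^{O(cg)}$ and $g\to\infty$, the slot fails to be good with probability at most $e^{-5}+o(1)\le0.01$. By Markov's inequality, $\mu/2$ or more slots equal the pattern without being good with probability at most $0.02$. So a good slot exists with probability at least $0.97$.

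Fix a good slot and any pure alignment with consensus $t$. Each row embeds its trace in $t$. By condition 3, the symbols originating in the slot land in $[\alpha-r,\omega+r]$. They include more than $0.7a$ zeros from each side of the central 1, while $r\le a/24$.

No symbol originating before the slot can land at or after the central column. That would leave at most $a+r$ columns for more than $1.4a$ zeros. Thus any such symbol landing in the slot is a zero. By condition 2, there are at most $r$ of them. The same holds on the right. At most $r$ symbols of the slot land outside it on each side. In particular, the central 1, if it survives, lands inside the slot and hence in the central column.

The parts of the rows in columns $[\alpha,\omega]$ therefore form an $(a,a,g,q/2)$-regular collection. Since $q^2a$ is large, Lemma 5.2 rearranges these columns so that the consensus changes and the profile does not. Hence no pure scheme recovers $t$. ∎

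## References

[1] A. Andoni, C. Daskalakis, A. Hassidim and S. Roch, *Global alignment of molecular sequences via ancestral state reconstruction*, Stochastic Processes and their Applications **122** (2012), no. 12, 3852–3874.

[2] T. Batu, S. Kannan, S. Khanna and A. McGregor, *Reconstructing strings from random traces*, SODA 2004.

[3] A. Burudgunte, P. Valiant and H. Wang, *Quasipolynomial trace reconstruction*, arXiv:2607.04073.

[4] X. Chen, A. De, C. H. Lee, R. A. Servedio and S. Sinha, *Polynomial-time trace reconstruction in the low deletion rate regime*, arXiv:2012.02844.

[5] K. Cheng, E. Grigorescu, X. Li, M. Sudan and M. Zhu, *On k-mer-based and maximum likelihood estimation algorithms for trace reconstruction*, arXiv:2308.14993.

[6] A. De, R. O'Donnell and R. A. Servedio, *Optimal mean-based algorithms for trace reconstruction*, STOC 2017, 1047–1056.

[7] D. Gale, *A theorem on flows in networks*, Pacific J. Math. **7** (1957), 1073–1082.

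[8] D. Gusfield, *Algorithms on Strings, Trees, and Sequences*, Cambridge University Press, 1997.

[9] N. Holden, R. Pemantle, Y. Peres and A. Zhai, *Subpolynomial trace reconstruction for random strings and arbitrary deletion probability*, arXiv:1801.04783.

[10] T. Holenstein, M. Mitzenmacher, R. Panigrahy and U. Wieder, *Trace reconstruction with constant deletion probability and related results*, SODA 2008, 389–398.

[11] B. Legried and S. Roch, *Pairwise sequence alignment at arbitrarily large evolutionary distance*, arXiv:2207.12543.

[12] K. Mazooji and I. Shomorony, *An instance-based approach to the trace reconstruction problem*, arXiv:2401.14277.

[13] A. McGregor, E. Price and S. Vorotnikova, *Trace reconstruction revisited*, ESA 2014.

[14] F. Nazarov and Y. Peres, *Trace reconstruction with $\exp(O(n^{1/3}))$ samples*, STOC 2017, 1042–1046.

[15] OpenAI, *Quantitative lower bounds for trace reconstruction*, preprint, github.com/openai/math, 2026.

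[16] OpenAI, *Uniform quasipolynomial-time trace reconstruction*, preprint, github.com/openai/math, 2026.

[17] H. J. Ryser, *Combinatorial properties of matrices of zeros and ones*, Canadian J. Math. **9** (1957), 371–377.

## A The Plain Majority Consensus

Here a column enters the consensus when one bit occurs in it more than $m/2$ times.

**THEOREM A.1.** *Let $C/\sqrt n\le q\le1/4$ and $m\le e^{cqn}$, for suitable absolute constants $c,C>0$. For every scheme that gives $-\infty$ to mixed columns, some $t\in\{0,1\}^n$ is recovered with probability less than $2/3$.*

*Proof.* By Lemma 5.3 we may assume $m\ge40/q$. Take $t=0^a10^b$, $g$ and $\theta$ as in Theorem 5.1, and now set $\epsilon=1/10$. As before, the traces are regular with probability at least $0.99$.

Let $D$ be the sum of $u_j-v_j$ over the unmerged traces. Its mean has absolute value at most $m$, and its variance is at most $m(nq+1)$. By Chebyshev's inequality, $|D|>\epsilon\theta gm/2$ with probability $O(1/(q^3nm))=O(1/C^2)$. Assume that the traces are regular and that $|D|\le\epsilon\theta gm/2$.

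Take an alignment with no mixed column and with consensus $t$. Call a column of zeros heavy if it has more than $m/2$ zeros, and light otherwise. Put the columns containing ones in the middle, unchanged. Sort the heavy columns by their number of zeros and deal them alternately to the two sides, giving $a$ to the left and $b$ to the right. Sort and deal the light columns in the same way. Finally, move one heavy column from the left to the right. The number of zeros on the left is now within $2m$ of half the total.

Assign each unmerged row $u_j$ zeros on the left and $v_j$ on the right. Assign each merged row $0^{w_j}$ a number of zeros on the left within $\epsilon g$ of $w_j/2$, and the rest on the right. We can make the totals match those of the columns, because
$$2m+|D|/2\le\theta m(\epsilon g-1).$$

On each side, deal the zeros of the light columns cyclically to all rows, so that each row receives $\lambda$ or $\lambda+1$. The number of gaps that a row needs in the heavy columns of that side is then within $2\epsilon g+3$ of $g+\lambda$. So the largest requirement is at most twice the smallest. Each heavy column has fewer than $m/2$ gaps, and Lemma 5.1 applies. The resulting alignment has the original profile and consensus $0^{a-1}10^{b+1}$. ∎
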